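\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{Terminal dimensionality reduction cannot be made\\ fully dynamic without recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Narayanan and Nelson showed that any $n$ terminals in $\BR^d$ can be placed in $O(\varepsilon^{-2}\log n)$ dimensions so that every later point can be added with its distances to the terminals preserved up to $1+\varepsilon$. We ask whether the new point can then replace one of the terminals, and so on indefinitely, with each terminal keeping its image until it is deleted. We show that in this setting the trivial isometric embedding is optimal. Suppose at most $n$ terminals are present at a time, with no bound on the number of updates or on the aspect ratio. Then preserving their distances with distortion below $3$ takes exactly $\min\{d,n-1\}$ dimensions, and any finite distortion takes at least $\min\{d,n-2\}$.

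Equivalently, preserving the edge lengths of all finite graphs of treewidth $k$ on points of $\BR^d$, with a given distortion below $3$, takes exactly $\min\{d,k\}$ dimensions. For graphs with a vertex cover of size $k$, the terminal theorem gives $O(\varepsilon^{-2}\log k)$. If each terminal may be re-embedded $r\le n$ times, we prove a lower bound of $\min\{d,\frac{n}{r+1}-2\}$ for every finite distortion, and we achieve dimension $O(\frac{n}{r+1}+r\log n)$ with distortion $(r+2)^{O(r)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

{\it Dimensionality reduction} replaces high-dimensional points by short vectors with nearly the same distances. The Johnson-Lindenstrauss (JL) lemma \cite{JL84} does this for $n$ points of Euclidean space with distortion $1+\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. A {\it terminal embedding}, introduced by Elkin, Filtser and Neiman \cite{EFN17}, must also serve points that are not known when the $n$ ``terminals'' are embedded. Improving on \cite{EFN17,MMMR18}, Narayanan and Nelson proved that the JL bound still holds. (All norms in this paper are Euclidean.)

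\begin{theorem}[\cite{NN19}]\label{thm:nn}
For every $\varepsilon\in(0,1)$ and every set $X\subset\BR^d$ of $n\ge2$ points, there is a map $f:\BR^d\to\BR^m$ with $m=O(\varepsilon^{-2}\log n)$ that satisfies
\begin{equation}\label{eqn:dist}
\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|
\end{equation}
with $D=1+\varepsilon$, whenever $x\in X$ and $y\in\BR^d$.
\end{theorem}

Thus an unlimited number of queries can come and go, one at a time, while the dimension depends only on the number of points present at once. It is natural to ask whether the terminals can come and go as well. A query has already been placed at the right distances from all the terminals, so one would like to keep it, discard an older terminal, and continue, without rewriting the vectors already stored. We formalize the weakest version of this request, in which only distances among the current terminals matter.

\begin{defn}\label{def:scheme}
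An {\it update sequence of capacity $n$} starts with no terminals. Each update inserts a point of $\BR^d$ that is not currently a terminal, or deletes a terminal, and at most $n$ terminals are ever present together. After each update, a {\it scheme} assigns an image $f(x)\in\BR^m$ to each current terminal $x$, as an arbitrary function of the updates so far. It has {\it distortion} $D$ if \eqref{eqn:dist} always holds for all current terminals $x,y$. It has {\it recourse} $r$ if the image of a terminal changes at most $r$ times between its insertion and its deletion.
\end{defn}

There is a trivial scheme with recourse $0$, distortion $1$ and $m=\min\{d,n-1\}$; see Proposition~\ref{prop:easy}. To our knowledge, the best lower bound available for distortion $1+\varepsilon$ was the static one, $m=\Omega(\min\{d,n,\varepsilon^{-2}\log(2+\varepsilon^2n)\})$ \cite{LN17,AK17}. No single point set can give more \cite{Jain26}. Our main theorem says that the trivial scheme cannot be improved.

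\begin{theorem}\label{thm:main}
Let $n\ge2$ and $d\ge1$. Suppose a scheme from $\BR^d$ to $\BR^m$ has recourse $0$ and distortion $D<\infty$ on all update sequences of capacity $n$. Then
\[
m\ge\min\{d,n-2\},\qquad\text{and if $D<3$ then}\qquad m\ge\min\{d,n-1\}.
\]
\end{theorem}

So in the whole range of distortions covered by Theorem~\ref{thm:nn}, not one dimension can be saved. The constant $3$ cannot be raised, and $n-2$ cannot be replaced by $n-1$, because for $n=3$ there is a scheme into the line with distortion $3$. We do not know whether $n-2$ dimensions suffice for some finite distortion when $n\ge4$.

The theorem has an equivalent static form. Given a graph $G$ on a finite set of points in $\BR^d$, ask for \eqref{eqn:dist} only on the edges of $G$. Jain and Tu \cite{JT26} call such maps {\it $G$-local embeddings}, and show that the JL bound can be necessary even for graphs of maximum degree $3$. Theorem~\ref{thm:nn} gives a parameter that does help: if $G$ has a vertex cover of size $k\ge2$, then $O(\varepsilon^{-2}\log k)$ dimensions suffice, however large $G$ is. For {\it exact} embeddings, a vertex cover of size $k$ gives dimension $k$, and this is well known to extend to all graphs of treewidth $k$ \cite{BC07}. The approximate bound has no such extension.

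\begin{theorem}\label{thm:tw}
Let $k,d\ge1$ and $1\le D<\infty$. Suppose that $m<\min\{d,k-1\}$, or that $D<3$ and $m<\min\{d,k\}$. Then there are a finite set $X\subset\BR^d$ and a graph $G$ on $X$ of treewidth at most $k$, such that no $f:X\to\BR^m$ satisfies \eqref{eqn:dist} on all edges of $G$.
\end{theorem}

We also determine how much is gained by moving each terminal a few times.

\begin{theorem}\label{thm:recourse}
Let $n\ge2$ and $0\le r\le n$, and consider schemes from $\BR^d$ to $\BR^m$ with recourse $r$ on all update sequences of capacity $n$.
\begin{enumerate}[label=(\alph*)]
\item Every such scheme with finite distortion has $m\ge\min\{d,\frac{n}{r+1}-2\}$.
\item There is such a scheme with $m=O(\frac{n}{r+1}+r\log n)$ and distortion $(r+2)^{O(r)}$.
\end{enumerate}
\end{theorem}

At the distortion in (b), the two bounds agree up to an absolute constant when $d\ge n$ and $(r+1)^2\le n/\log n$. By (a), a scheme that reduces the dimension to $O(\log n)$ can be forced to re-embed a single terminal $\Omega(n/\log n)$ times.

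Online embeddings under insertions were introduced by Indyk et al.\ \cite{IMSZ10}. Newman and Rabinovich \cite{NR20} proved a polynomial lower bound on their distortion into Euclidean space. That bound relies on the input metric being non-Euclidean, whereas our inputs are Euclidean and the only obstacle is the dimension. The time needed to evaluate a terminal embedding, studied in \cite{CN21}, plays no role here.

\begin{remark}
The hard update sequences and graphs are finite, but we obtain them by compactness and give no bound on their size or aspect ratio. The graphs must be large, since the JL lemma embeds $N$ vertices with distortion $2$ in $O(\log N)$ dimensions. Our results thus rule out guarantees in terms of the number of current terminals alone. They do not rule out guarantees that depend on the total number of updates, and they do not address the insertion-only setting.

The normalization in \eqref{eqn:dist} matters little. If a scheme of recourse $0$ satisfies \eqref{eqn:dist} only up to a factor that varies with time, we keep two terminals forever to fix the scale. This gives capacity $n-2$ and distortion $D^2$, so $m\ge\min\{d,n-4\}$.
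\end{remark}

\subsection{Overview of approach}\label{sec:approach}

Mahabadi et al.\ \cite{MMMR18} showed that extending a map of distortion $1+\gamma$ to one more point can force distortion $1+\Omega(\sqrt\gamma)$. One might hope to iterate such a loss. The lesson of \cite{NN19}, however, is that the loss affects only badly chosen maps, and that it disappears for maps with a stronger property, which they call convex hull distortion. A lower bound has to defeat every property that a scheme might maintain. We therefore study the family of {\it all} configurations that a given scheme can reach, closed under scaling and limits.

Call $\|f(x)-f(y)\|/\|x-y\|$ the {\it stretch} of the pair $x,y$, and let $L$ be the largest stretch in the family. Take a pair that attains it, say $\pm Re$ with images $\pm LRu$, where $e,u$ are unit vectors and $R$ is huge. If we now insert $y\perp e$, its image must be within $L\sqrt{R^2+\|y\|^2}$ of both $LRu$ and $-LRu$. Hence
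\[
|\langle f(y),u\rangle|\le L\|y\|^2/(2R).
\]
As $R\to\infty$, the scheme is forced to map $e^\perp$ into $u^\perp$. It has lost a dimension, and its distortion is no worse. The rigidity of a direction of maximal stretch is a classical idea in the differentiability theory of Lipschitz functions \cite{Fit84,Pre90}, and the use of two distant points recalls the splitting theorem \cite{CG71}. Following the most stretched pair is also the strategy of \cite{NR20}.

This argument spends two terminals per dimension, so it gives only $m\gtrsim n/2$. To get the exact bound, we observe that the image of the midpoint of the extremal pair is forced. The lower-dimensional problem therefore comes with one free point, its origin. We would like to use this point as an endpoint of the next extremal pair, but that pair may lie elsewhere. The main step is to show that the origin can be moved to any other current point, provided there is room for one more terminal, and that this ability is inherited by the lower-dimensional problem. One spare terminal then serves all levels of the induction, and each dimension costs just one terminal. Definition~\ref{def:system} lists the properties that are inherited.

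For the lower bound with recourse, we run the hard updates inside a tiny ball until some terminal moves. That terminal then stands in for a single point in another copy of the hard updates, and so on recursively. The upper bound has a similar nested structure. It uses outer extensions in the sense of \cite{MMMR18} to let all levels share the same $O(n/(r+1))$ coordinates.

\section{Preliminaries}

We first recall the definition of treewidth and record the elementary upper bounds.

\begin{defn}
A {\it tree decomposition} of a graph is a tree whose nodes are labeled by vertex sets, called {\it bags}. Every edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The {\it treewidth} is the least $k$ for which there is a tree decomposition with bags of size at most $k+1$.
\end{defn}

\begin{proposition}\label{prop:easy}
There is a scheme of capacity $n$ with recourse $0$, distortion $1$ and $m=\min\{d,n-1\}$. The edge lengths of a graph of treewidth $k$ on points of $\BR^d$ can be preserved exactly in $\min\{d,k\}$ dimensions. For $n=3$ there is a scheme with recourse $0$, distortion $3$ and $m=1$.
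\end{proposition}

\begin{proof}
For dimension $d$, use the identity. An isometric embedding of at most $n-1$ points into $\BR^{n-1}$ extends to their affine span, and leaves a direction orthogonal to its image. To add a point, map its projection onto the span, and then move in the spare direction by its distance to the span. This proves the first claim. The second follows in the same way by treating the bags from the root downward.

For the third, suppose $a,b$ are present with images at distance $s\in[\|a-b\|,3\|a-b\|]$, and $y$ arrives with $\alpha=\|y-a\|\le\beta=\|y-b\|$. If $s\ge\alpha+\beta$, let $f(y)$ divide the interval between $f(a)$ and $f(b)$ in the ratio $\alpha:\beta$. Both new stretches equal $s/(\alpha+\beta)\in[1,3]$. Otherwise put $f(y)$ at distance $\alpha$ from $f(a)$, on the side away from $f(b)$. Its distance to $f(b)$ is $s+\alpha\in[\beta,3\beta]$. When fewer than two points are present, insert isometrically.
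\end{proof}

The lower bounds use only elementary geometry and compactness. For Theorem~\ref{thm:recourse}(b) we need the JL lemma and two further standard results.

\begin{theorem}[Kirszbraun \cite{Kir34}]\label{thm:kirszbraun}
A $\Delta$-Lipschitz map from a subset of one Euclidean space to another Euclidean space extends to a $\Delta$-Lipschitz map on the whole space.
\end{theorem}

\begin{proposition}\label{prop:gauss}
Let $\Gamma$ have $M$ rows and independent $N(0,1/M)$ entries. Let $V$ be a subspace of dimension at most $M$, let $x$ be a unit vector, and let $\tau,\alpha>0$. Then
\[
\BP\big(\|\Gamma|_V\|>2+\tau\big)\le e^{-M\tau^2/2}
\qquad\text{and}\qquad
\BP\big(\|\Gamma x\|\le\alpha\big)\le(2\alpha)^M,
\]
where $\|\Gamma|_V\|$ is the operator norm on $V$.
\end{proposition}

The first inequality follows from \cite[Theorem II.13]{DS01}. The second follows from the Chernoff bound $\BP(\chi^2_M\le\alpha^2M)\le(\alpha^2e^{1-\alpha^2})^{M/2}$ for $\alpha<1$.

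\section{The Lower Bound without Recourse}

\subsection{From schemes to systems}\label{sec:systems}

Let $E$ and $F$ be finite-dimensional Euclidean spaces. We write elements of $E\times F$ as $z=(x,p)$, and think of $p$ as the image of $x$. A tuple of such elements describes some terminals and their images, relative to an origin that is not listed in the tuple.

\begin{defn}\label{def:system}
A {\it $k$-system from $E$ to $F$ with distortion $D$} is a set $\cF$ of tuples $(z_1,\dots,z_t)$, where $0\le t\le k$ and $z_i=(x_i,p_i)\in E\times F$. It must contain the empty tuple and satisfy the following.
\begin{enumerate}[label=(S\arabic*)]
\item $\cF$ is closed under reordering entries, deleting entries, multiplying all entries by the same $\lambda>0$, and taking limits.
\item Every tuple in $\cF$ has $\|p_i\|\le D\|x_i\|$ and $\|x_i-x_j\|\le\|p_i-p_j\|\le D\|x_i-x_j\|$ for all $i,j$.
\item If $(z_1,\dots,z_t)\in\cF$ with $t<k$, and $x\in E$, then $(z_1,\dots,z_t,(x,p))\in\cF$ for some $p\in F$.
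\item If $(z_1,\dots,z_t)\in\cF$ with $1\le t<k$, then $(z_2-z_1,\dots,z_t-z_1)\in\cF$.
\end{enumerate}
\end{defn}

Families of partial maps that are closed under restriction and extension are the usual description of winning strategies in pebble games \cite{DKV02}. Property (S4) moves the origin to $z_1$. We do not require it for $t=k$, and this restriction is what lets it pass through the induction.

Let $\cS$ be the set of update sequences of capacity $n$ that begin by inserting $0$, and never afterwards leave the terminal set empty.

\begin{lemma}\label{lem:system}
If a scheme from $\BR^d$ to $\BR^m$ has recourse $0$ and distortion $D$ on the sequences in $\cS$, then there is an $(n-1)$-system from $\BR^d$ to $\BR^m$ with distortion $D$.
\end{lemma}

\begin{proof}
Let $\cF_0$ consist of all tuples $\lambda(z_1-z_0,\dots,z_t-z_0)$ with $\lambda>0$ and $t\le n-1$, where $z_i=(x_i,f(x_i))$ and $x_0,\dots,x_t$ are terminals, not necessarily distinct, that are present at the end of one sequence in $\cS$. Clearly $\cF_0$ satisfies (S2), (S4), and all of (S1) except closure under limits. For (S3), continue the sequence by deleting every terminal other than $x_0,\dots,x_t$. At most $t+1\le n-1$ remain. Then insert $x_0+x/\lambda$, unless it is already present. The images of $x_0,\dots,x_t$ do not change, so this extends the tuple.

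Let $\cF$ be the closure of $\cF_0$. It satisfies (S1), (S2) and (S4). To get (S3) for a limit of tuples, extend each of them using the same $x$. The new images have norm at most $D\|x\|$, so a subsequence converges.
\end{proof}

\subsection{Removing one dimension}\label{sec:reduce}

\begin{lemma}\label{lem:reduce}
Let $k\ge3$ and $E\ne\{0\}$, and let $\cF$ be a $k$-system from $E$ to $F$ with distortion $D$. Then there are unit vectors $e\in E$ and $u\in F$, and a $(k-1)$-system from $e^\perp$ to $u^\perp$ with distortion $D$.
\end{lemma}

\begin{proof}
{\it Step 1: the largest stretch.}
The one-entry tuples $(x,p)\in\cF$ with $\|x\|=1$ form a nonempty compact set. Let $L$ be the maximum of $\|p\|$ on this set. By scaling, every one-entry tuple has $\|p\|\le L\|x\|$; for $x=0$ this is (S2). Since $k\ge3$, property (S4) applies to pairs. So every tuple in $\cF$ satisfies
\begin{equation}\label{eqn:L}
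\|p_i\|\le L\|x_i\|\qquad\text{and}\qquad\|p_i-p_j\|\le L\|x_i-x_j\|.
\end{equation}
There are pairs with $x_1\ne x_2$, so $L\ge1$ by (S2). Write a maximizer as $w=(e,Lu)$ with $e,u$ unit vectors. For $z=(x,p)$, define
\[
\delta(z)=L\|x\|-\|p\|\qquad\text{and}\qquad h(z)=L\langle x,e\rangle-\langle p,u\rangle .
\]

\medskip\noindent
{\it Step 2: sending one entry to infinity.}
For $a=(x,p)$ with $x,p\neq0$, let
\[
\eta(a)=\frac1{\|x\|}+\Big\|\frac{x}{\|x\|}-e\Big\|+\Big\|\frac{p}{\|p\|}-u\Big\|+|\delta(a)|.
\]
Suppose $\eta(a_\nu)\to0$ and $z_\nu\to z$. Both components of $a_\nu$ then have norms tending to infinity. Applying the expansion $\|v-y\|=\|v\|-\langle v/\|v\|,y\rangle+O(\|y\|^2/\|v\|)$ to each component, we get
\begin{equation}\label{eqn:busemann}
\delta(a_\nu-z_\nu)\to-h(z)\qquad\text{and}\qquad\eta(a_\nu-z_\nu)\to|h(z)|.
\end{equation}

Let $\cG$ be the set of tuples $(z_1,\dots,z_t)$, with $t\le k-1$, such that for every $\gamma>0$ there is a {\it witness}
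\[
(a,\tilde z_1,\dots,\tilde z_t)\in\cF\quad\text{with}\quad\eta(a)<\gamma\quad\text{and}\quad\|\tilde z_i-z_i\|<\gamma\ \text{ for all }i.
\]
The empty tuple is in $\cG$, because $\eta(sw)=1/s$. The set $\cG$ satisfies (S1); for scaling, note that $\eta(\lambda a)\le\max\{\lambda,1/\lambda\}\eta(a)$. Deleting $a$ and taking limits shows that $\cG\subset\cF$. Also, $\cG$ satisfies (S3) for $t<k-1$: the witnesses then have fewer than $k$ entries, so we can extend them, and the new images have a convergent subsequence. We need two more properties.

\begin{enumerate}[label=(G\arabic*)]
\item Let $z=(se+y,\tau u+q)$ be an entry of a tuple in $\cG$, where $s>0$, $y\perp e$ and $q\perp u$. Then
\[
\|q\|\le L\|y\|\qquad\text{and}\qquad0\le-h(z)=\tau-Ls\le\frac{L\|y\|^2}{2s}.
\]
\item Let $1\le t<k-1$, and let $(z_{1,\nu},\dots,z_{t,\nu})\in\cG$ for $\nu=1,2,\dots$. Suppose that $h(z_{1,\nu})\to0$, and that $z_{i,\nu}-z_{1,\nu}\to z_i'$ for $2\le i\le t$. Then $(z_2',\dots,z_t')\in\cG$.
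\end{enumerate}

For (G1), every witness has $\delta(a-\tilde z_i)\ge0$ by \eqref{eqn:L}. So \eqref{eqn:busemann} gives $h(z)\le0$, that is, $\tau\ge Ls$. On the other hand, $\tau^2+\|q\|^2\le L^2(s^2+\|y\|^2)$ by \eqref{eqn:L}. Both claims follow.

For (G2), fix $\nu$. By \eqref{eqn:busemann}, the $\nu$th tuple has a witness with $\|\tilde z_i-z_{i,\nu}\|<1/\nu$ for all $i$ and $\eta(a-\tilde z_1)<|h(z_{1,\nu})|+1/\nu$. This witness has $t+1<k$ entries, so (S4) gives
\[
(a-\tilde z_1,\ \tilde z_2-\tilde z_1,\ \dots,\ \tilde z_t-\tilde z_1)\in\cF .
\]
As $\nu\to\infty$, these tuples are witnesses for $(z_2',\dots,z_t')$ with arbitrarily small $\gamma$.

\medskip\noindent
{\it Step 3: sending the origin to infinity in the opposite direction.}
Let $\cF'$ be the set of tuples $(z_1,\dots,z_t)$, with $t\le k-1$ and $z_i\in e^\perp\times u^\perp$, for which there are numbers $s_\nu\to\infty$ and tuples
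\begin{equation}\label{eqn:approx}
(z_{1,\nu},\dots,z_{t,\nu})\in\cG\qquad\text{with}\qquad z_{i,\nu}=s_\nu w+z_i+o(1).
\end{equation}
We check that $\cF'$ is a $(k-1)$-system. It contains the empty tuple. It satisfies (S1), with closure under limits given by a diagonal argument. The bounds on differences in (S2) pass to the limit from $\cG\subset\cF$. The bound on single entries follows from the first inequality in (G1), since $L\le D$.

For (S3), let $t<k-1$ and $y\in e^\perp$. Extend the $\nu$th tuple of \eqref{eqn:approx} within $\cG$ by an entry whose first component is $s_\nu e+y$. By (G1), this entry equals $s_\nu w+(y,q_\nu)+o(1)$, where $q_\nu\perp u$ and $\|q_\nu\|\le L\|y\|$. Along a subsequence $q_\nu\to q$, and then $(z_1,\dots,z_t,(y,q))\in\cF'$.

For (S4), let $1\le t<k-1$, and fix $s>0$. Extend the $\nu$th tuple of \eqref{eqn:approx} within $\cG$ by an entry $c_\nu$ whose first component is that of $z_{1,\nu}$ minus $se$. Thus
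\[
z_{1,\nu}-c_\nu=(se,v_\nu)\quad\text{for some }v_\nu\in F,\qquad\text{and}\qquad\|v_\nu\|\le Ls\ \text{ by \eqref{eqn:L}}.
\]
The first components of $c_\nu$ and $z_{1,\nu}$ have $e$-coordinates tending to infinity, and their projections onto $e^\perp$ are bounded. So $h(c_\nu)\to0$ and $h(z_{1,\nu})\to0$ by (G1). As $h$ is linear, $\langle v_\nu,u\rangle\to Ls$. Together with $\|v_\nu\|\le Ls$, this forces $v_\nu\to Lsu$. Therefore
\[
z_{i,\nu}-c_\nu\to sw+z_i-z_1\qquad\text{for all }i.
\]
Now delete $z_{1,\nu}$. The tuples $(c_\nu,z_{2,\nu},\dots,z_{t,\nu})\in\cG$ have $t<k-1$ entries, so (G2) applies and gives
\[
(sw+z_2-z_1,\ \dots,\ sw+z_t-z_1)\in\cG .
\]
This holds for every $s>0$. Hence $(z_2-z_1,\dots,z_t-z_1)\in\cF'$.
\end{proof}

\subsection{Completion of the lower bound}\label{sec:complete}

The induction ends at $2$-systems, which we can analyze directly.

\begin{lemma}\label{lem:base}
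There is no $2$-system from $\BR$ to $\{0\}$. A $2$-system from $\BR^2$ to $\BR$ has distortion $D\ge3$.
\end{lemma}

\begin{proof}
A $2$-system on $\BR$ contains a pair with $x_1\ne x_2$, and then $p_1\ne p_2$ by (S2). This proves the first claim.

For the second, any one-entry tuple $(x,p)$ can be extended by an entry with first component $0$. By (S2), that entry is $(0,0)$, and $|p|\ge\|x\|$. Now fix such a tuple with $\|x\|=1$, and let $\rho>|p|/2\ge1/2$. Choose $y\in\BR^2$ with $\|y\|=\|y-x\|=\rho$, and extend the tuple by $(y,q)$. Both $|q|$ and $|q-p|$ lie in $[\rho,D\rho]$. Their sum exceeds $|p|$, so $q$ is not between $0$ and $p$. The larger of the two is then at least $\rho+|p|$. Thus $D\ge1+|p|/\rho$, and we let $\rho$ decrease to $|p|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $m\ge1$. We may assume $m<d$, and we restrict the scheme to $\BR^{m+1}\subset\BR^d$.

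Suppose $n\ge m+3$. Restricting to capacity $m+3$, Lemma~\ref{lem:system} gives an $(m+2)$-system from $\BR^{m+1}$ to $\BR^m$. Applying Lemma~\ref{lem:reduce} $m$ times gives a $2$-system from $\BR$ to $\{0\}$, contrary to Lemma~\ref{lem:base}. So $m\ge n-2$.

If $m=n-2$, we start instead from an $(m+1)$-system and apply Lemma~\ref{lem:reduce} $m-1$ times. This gives a $2$-system from $\BR^2$ to $\BR$ with distortion $D$, so $D\ge3$.
\end{proof}

This proof used the scheme only on sequences in $\cS$. We now show that finitely many of them suffice. Let $\Sigma\subset\cS$ be closed under taking nonempty prefixes. Define a graph $G_\Sigma$ with one vertex for each sequence in $\Sigma$ that ends in an insertion. The {\it position} of that vertex is the point inserted last. For $\sigma\in\Sigma$, let the bag $B_\sigma$ consist of the prefixes of $\sigma$ at which its current terminals were inserted. Two vertices are adjacent if they share a bag. The tree of prefixes, labeled by these bags, is a tree decomposition, so $G_\Sigma$ has treewidth at most $n-1$. Adjacent vertices have distinct positions.

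Call an assignment of images in $\BR^m$ to the vertices {\it $D$-valid} if it satisfies \eqref{eqn:dist} on every edge. A $D$-valid assignment is the same thing as a scheme with recourse $0$ and distortion $D$ on the sequences in $\Sigma$.

\begin{lemma}\label{lem:finite}
If $n,d,m,D$ violate the conclusion of Theorem~\ref{thm:main}, then $G_\Sigma$ has no $D$-valid assignment for some finite prefix-closed $\Sigma\subset\cS$.
\end{lemma}

\begin{proof}
Suppose every such $G_\Sigma$ has one. Translate each so that the vertex $v_0$ of the first insertion has image $0$. Since the terminal set is never empty, each vertex $v$ is joined to $v_0$ by a path through prefixes of $v$. So the image of $v$ lies in a closed ball $K_v$ that does not depend on $\Sigma$. The product of the balls $K_v$ over all vertices of $G_{\cS}$ is compact by Tychonoff's theorem. Each edge imposes a closed condition on this product, and any finitely many of these conditions can be met together. Hence all of them can be met. This gives a scheme on $\cS$, which we have shown to be impossible.
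\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Choose $D'>D$, with $D'<3$ if $D<3$. Apply Lemma~\ref{lem:finite} with $n=k+1$ and distortion $D'$. Perturb the positions of the vertices so that they become distinct, changing each edge length by a factor of at most $\sqrt{D'/D}$ in either direction. A map satisfying \eqref{eqn:dist} on the perturbed edges, multiplied by $\sqrt{D'/D}$, would be $D'$-valid for the original positions.
\end{proof}

Randomization does not help either, even against an adversary who never sees the images.

\begin{corollary}
Suppose $n,d,m,D$ violate the conclusion of Theorem~\ref{thm:main}, and let $\gamma>0$. There is a finitely supported distribution on update sequences of capacity $n$ on which every randomized scheme with recourse $0$ violates \eqref{eqn:dist} at some time, with probability at least $1-\gamma$.
\end{corollary}

\begin{proof}
Take $\Sigma$ from Lemma~\ref{lem:finite}. Run $N$ independent uniformly random members of $\Sigma$, deleting all terminals between runs. Given its coins and the earlier runs, the scheme is deterministic, so it fails on at least one member of $\Sigma$. It survives all runs with probability at most $(1-1/|\Sigma|)^N$.
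\end{proof}

\section{Schemes with Bounded Recourse}

\subsection{Forcing a terminal to move many times}

\begin{proof}[Proof of Theorem~\ref{thm:recourse}(a)]
Fix a scheme with distortion $D$ and $m<d$. We prove the following by induction on $j\ge0$.

\begin{quote}
{\it Claim.} Suppose that after some update sequence there is room for $j(m+2)+1$ more terminals, and let $B\subset\BR^d$ be an open ball. Then the sequence can be continued, without deleting any current terminal, so that exactly one additional terminal is present at the end. This terminal lies in $B$, and its image has changed at least $j$ times.
\end{quote}

For $j=0$, insert any new point of $B$. Now assume the claim for $j$, and suppose there is room for $(j+1)(m+2)+1$ terminals. Take $\Sigma$ from Lemma~\ref{lem:finite} for capacity $m+3$ and distortion $3D$. Dilate and translate its points so that they lie in $B$. There is still no $3D$-valid assignment. Choose $\theta>0$ so that distinct points of $\Sigma$ are at least $4\theta$ apart, and the open $\theta$-balls around them lie in $B$.

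We simulate each sequence of $\Sigma$, starting from the current state. To simulate the insertion of $x$, we invoke the claim for $j$ with the $\theta$-ball around $x$, and we call the resulting terminal the {\it proxy} of $x$. At most $m+2$ other proxies are present, so there is enough room. To simulate a deletion, we delete the proxy. We make one fixed choice of updates for each prefix, so that sequences with a common prefix share its simulation. To each vertex of $G_\Sigma$, assign twice the image that its proxy has at the end of the invocation that created it.

Suppose that no proxy ever moves after that moment. The distance between two proxies present together is between $1/2$ and $3/2$ times the distance between the points they represent. So the assignment is $3D$-valid, a contradiction. Hence at some time in one of the simulations, a proxy that is still present has moved at least $j+1$ times. We stop there and delete all other terminals that the simulation inserted. This proves the claim.

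If $n\ge(r+1)(m+2)+1$, the claim with $j=r+1$ contradicts recourse $r$. So $n\le(r+1)(m+2)$.
\end{proof}

\subsection{An algorithm with bounded recourse}

We need two lemmas. The first is Klee's trick \cite{Klee55} in the Lipschitz setting. It is essentially the construction of outer bi-Lipschitz extensions in \cite{AV97,MMMR18}.

\begin{lemma}\label{lem:klee}
Let $E,F$ be Euclidean spaces and $Y\subset E$. Suppose all stretches of $f:Y\to F$ lie in $[1/\Delta,\Delta]$. Then there is a map $H:E\times F\to E\times F$, with all stretches in $[(1+\Delta)^{-2},(1+\Delta)^2]$, such that $H(x,0)=(0,f(x))$ for all $x\in Y$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:kirszbraun}, $f$ and $f^{-1}$ have $\Delta$-Lipschitz extensions $\alpha:E\to F$ and $\beta:F\to E$. Let $H$ be the shear $(x,p)\mapsto(x,p+\alpha(x))$ followed by the shear $(x,p)\mapsto(x-\beta(p),p)$. Each shear and its inverse are $(1+\Delta)$-Lipschitz.
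\end{proof}

\begin{lemma}\label{lem:subspaces}
For each $t\ge1$ there is $\Delta=e^{O(t)}$, with $\Delta\ge2$, such that the following holds for all integers $b\ge1$. Given at most $e^{tb}$ subspaces of a Euclidean space, each of dimension at most $b$, there is a linear map into $\BR^{3b}$ whose stretches on each of them lie in $[1,\Delta]$.
\end{lemma}

\begin{proof}
Take $\Gamma$ as in Proposition~\ref{prop:gauss} with $M=3b$. Put $R=2+2\sqrt t$ and $\theta=e^{-t}/\sqrt{192R}$. On one subspace, the norm of $\Gamma$ exceeds $R$ with probability at most $e^{-6tb}$. The unit sphere of the subspace has a $(\theta/R)$-net of size at most $(3R/\theta)^b$. Some net point has $\|\Gamma x\|\le2\theta$ with probability at most $(3R/\theta)^b(4\theta)^{3b}=e^{-2tb}$. Since $e^{tb}(e^{-6tb}+e^{-2tb})<1$, some $\Gamma$ avoids these events for all the subspaces. Its stretches on each lie in $[\theta,R]$, so we take $\Gamma/\theta$ and $\Delta=R/\theta$.
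\end{proof}

The scheme below rebuilds in levels, in the spirit of Bentley and Saxe \cite{BS80}.

\begin{proof}[Proof of Theorem~\ref{thm:recourse}(b)]
Let $b=\max\{2,\lceil n/(r+1)\rceil\}$. Take $\Delta=(r+2)^{O(1)}$ from Lemma~\ref{lem:subspaces} with $t=1+\ln(r+1)$, and put $\Lambda=9(1+\Delta)^2$. By the JL lemma, there is $\ell=O(\log n)$ such that any $(r+1)b+1$ Euclidean points embed into $\BR^\ell$ with stretches in $[1,2]$.

For $j=0,\dots,r$ we construct a scheme $\cA_j$ with capacity $(j+1)b$, dimension $m_j=4b+j\ell$, recourse $j$, and all stretches in $[\Lambda^{-j},\Lambda^j]$. For the induction, $\cA_j$ also holds a permanent extra point $0$ with image $0$. It allows several terminals to have the same position, and it then gives them the same image. Multiplying the images of $\cA_r$ by $\Lambda^r$ proves the theorem. The scheme $\cA_0$ is the isometric one from Proposition~\ref{prop:easy}.

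For $j\ge1$, each terminal of $\cA_j$ is either {\it senior} or {\it junior}. We keep a linear map $A:\BR^d\to\BR^{4b}\subset\BR^{m_{j-1}}$ with the following invariant:
\begin{equation}\label{eqn:inv}
\text{on the linear span of any $b$ or fewer seniors, the stretches of $A$ lie in $[1,\Delta]$.}
\end{equation}
A senior $x$ has image $(0,Ax)\in\BR^\ell\times\BR^{m_{j-1}}$. Time is divided into phases, each of which starts with no juniors. Initially there are no seniors either, and $A=0$.

\medskip\noindent
{\it Starting a phase.}
Let $Y$ consist of $0$ and the positions of the seniors, and let $J:Y\to\BR^\ell$ have stretches in $[1,2]$. Apply Lemma~\ref{lem:klee} to $J$, and write $H(y,0)=(\rho(y),g(y))\in\BR^d\times\BR^\ell$. On $Y$ we have $\rho=0$ and $g=J$. By \eqref{eqn:inv} and $b\ge2$, the map $J(x)\mapsto Ax$ on $J(Y)$ has stretches in $[1/2,\Delta]$. So Lemma~\ref{lem:klee} also gives a map $\Psi$ of $\BR^\ell\times\BR^{m_{j-1}}$ to itself with $\Psi(J(x),0)=(0,Ax)$ for $x\in Y$. Finally, start a fresh copy of $\cA_{j-1}$, and denote its current images by $\varphi$.

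\medskip\noindent
{\it During a phase.}
An arriving point $y$ becomes a junior, and we insert $\rho(y)$ into the copy of $\cA_{j-1}$. When $y$ is deleted, we delete that terminal of the copy. The image of $y$ is
\[
f(y)=\Psi\big(g(y),\varphi(\rho(y))\big).
\]
Since $\varphi(0)=0$, the same formula gives the images of the seniors and of $0$. Deleting a senior changes none of the maps. On the current points, $f$ is a composition of three maps, which change distances by factors of at most $9$, $\Lambda^{j-1}$ and $(1+\Delta)^2$ in either direction. So all stretches lie in $[\Lambda^{-j},\Lambda^j]$.

\medskip\noindent
{\it Ending a phase.}
The phase ends when an insertion would create $jb+1$ juniors. At that moment there are fewer than $b$ seniors. Let $W$ be their linear span, and let $P$ be the orthogonal projection onto $W^\perp$. We promote all the juniors and the new point to seniors. Each set of $b$ promoted points spans, after applying $P$, a subspace of $W^\perp$ of dimension at most $b$. There are at most $\binom{(r+1)b}{b}\le e^{tb}$ such subspaces. The orthogonal complement of $A(W)$ in $\BR^{4b}$ has dimension at least $3b$. So Lemma~\ref{lem:subspaces} gives a linear map $\Gamma$ from $W^\perp$ into this complement, with stretches in $[1,\Delta]$ on each of the subspaces. Replace $A$ by
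\[
A'x=A(x-Px)+\Gamma Px .
\]
The two terms are orthogonal, and $A$ has stretches in $[1,\Delta]$ on $W$. Any $b$ or fewer seniors now lie in the sum of $W$ and one of the subspaces, so $A'$ satisfies \eqref{eqn:inv}. We then start a new phase.

Since $A'=A$ on $W$, a senior never moves. A junior moves at most $j-1$ times within its phase, and once more when it is promoted. So $\cA_j$ has recourse $j$.
\end{proof}

\end{document}
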